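# Election Manipulation on Social Networks with Sure Links: A Classification by Clique Minors and Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which networks protect an election from a manipulator who seeds positive and negative messages about a fixed number of candidates. For directed networks with *sure links*, where every edge transmits with probability one, we classify all subgraph-closed classes up to quasi-polynomial time, assuming that 3SAT has no subexponential circuits.

The margin of victory among $n$ voters can be optimized within $\varepsilon n$ votes, for every $\varepsilon>0$, exactly on the classes whose clique minors have polylogarithmic size. The same classes are exactly those that admit $(1-\varepsilon)$-approximations, provided that every voter can be converted and that praise of the manipulator's candidate secures her supporters. If voters who rank that candidate last cannot be converted, then some multiplicative approximation is possible exactly when the treewidth is polylogarithmic.

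On planar networks both approximation schemes run in polynomial time. For uncertain links we obtain additive schemes under bounded treewidth, and on planar networks with a constant deadline.

## 1 Introduction

A story placed with a few users of a social network can reach a large part of an electorate. One hope for the integrity of elections is that choosing the right users and stories is computationally infeasible. To assess that hope, we need to know on which networks it is justified.

Wilder and Vorobeychik [2018] formulated election control in the independent cascade model of Kempe et al. [2003], with one message about one candidate. Corò et al. [2019] studied scoring rules under threshold dynamics. Castiglioni et al. [2019] allowed positive and negative messages about all candidates and found a phase transition. If some set of messages converts every voter, the increase in the margin of victory has a constant approximation. Otherwise it has none, unless $\mathsf P=\mathsf{NP}$. Their hard instances have sure links, and they show that greedy algorithms fail even on trees. They leave open which network structures make manipulation easy or hard. A later version [Castiglioni et al., 2021] proves hardness on lines in a different model, where voters have numerical scores and repeated messages add up.

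Approximation schemes are known for related monotone problems, such as influence maximization on trees [Bharathi et al., 2007] and maximum coverage with planar structure [Chaplick et al., 2018]. Here, however, reaching more voters can do harm. This also obstructs the usual method of deleting a few nodes and solving the remaining pieces. In the real network, a message can pass through one deleted node and change most of the votes. Small separators are in fact insufficient: our results show that subgraphs of the square grid admit an additive scheme, while subgraphs of two stacked square grids do not.

**Our Contribution.** We answer the structural question for sure links and all subgraph-closed classes. The table gives the exact conditions for randomized quasi-polynomial time. The assumptions are stated in Section 2.

| Voters | Goal | Possible if and only if |
|---|---|---|
| Any revision function satisfying (A1), (A2) | additive error $\varepsilon n$, for all $\varepsilon$ | clique minors are polylogarithmic |
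| All convertible, and (A3) holds | ratio $1-\varepsilon$, for all $\varepsilon$ | clique minors are polylogarithmic |
| Unconvertible from last place | any positive ratio | treewidth is polylogarithmic |

Thus the phase transition changes the graph parameter that governs the problem. On planar networks with sure links, unconvertible voters still rule out every multiplicative approximation. Yet this protects only close elections: if some campaign wins by $\varepsilon n$ votes, a winning campaign can be found in polynomial time.

The main tool is a decomposition of directed reachability (Lemma 2). We leave the network intact and forbid each node as a seed with small probability. All remaining influence then crosses the cuts of a recursive partition through a few directed paths, which lets us optimize exactly over the remaining campaigns.

The proof combines three known ideas:

- the alternating layers of Thorup [2004];
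- the growth of a clique model [Andreae, 1986; Plotkin et al., 1994; Abraham et al., 2014];
- random radii [Linial and Saks, 1993].

Our dynamic program follows those for Boolean-width [Bui-Xuan et al., 2011]. Polylogarithmic treewidth as a boundary for subgraph-closed classes appears in Kreutzer and Tazari [2010].

## 2 The Model

We use the model of Castiglioni et al. [2019]. The candidates are $c_0,\dots,c_\ell$. The manipulator favors $c_0$, and the others are *rivals*. The number $\ell$ is fixed, and hidden constants may depend on it. The $n$ voters are the nodes of a directed graph $G=(V,E)$, and each has a ranking of the candidates. A *supporter* is a voter who initially ranks $c_0$ first.

There are $\mu=2(\ell+1)$ messages, namely $(c,+)$ and $(c,-)$ for each candidate $c$. A *campaign* $I$ chooses seeds, each sending at most one message about each candidate. Its cost is the total number of messages sent. It is *feasible* if its cost is at most the budget $B$.

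Except in Section 4.3, links are sure. A voter then receives a message exactly when she is reachable from a seed that sends it. Repeated copies count once. Each voter revises her ranking and votes for its first candidate.

The margin $\mathsf{MoV}(I)$ is the number of votes of $c_0$ minus the largest number of votes of a rival. Put $\Delta(I)=\mathsf{MoV}(I)-\mathsf{MoV}(\emptyset)$, and let $\mathrm{OPT}\ge0$ be its maximum over feasible campaigns. Changing one vote changes the margin by at most two.

**Ranking Revision Functions.** Opposite messages about a candidate cancel. For a given voter, each candidate therefore has a *status*: negative, neutral or positive, in increasing order. A fixed function $\phi$ maps the initial ranking and the statuses to a new ranking. We always assume the following.

- **(A1)** With no message, the ranking is unchanged. A single message $(c,+)$ or $(c,-)$ moves $c$ one place up or down, if possible.
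- **(A2)** Lowering the status of a candidate who is not the voter's current choice does not change that choice.

These are the single-message rule and the first axiom of Castiglioni et al., the latter in its form about one additional negative message. One result also needs the following.

- **(A3)** A supporter for whom $c_0$ has positive status votes for $c_0$.

The pessimistic, optimistic and score-based functions in their Table 1 satisfy all three conditions.

We call $\phi$ *least-candidate manipulable* if the messages $(c_0,+),(c_1,-),\dots,(c_\ell,-)$ together make every voter choose $c_0$. We call it *rigid* if no set of messages makes a voter who ranks $c_0$ last choose $c_0$. By (A1), rigidity requires $\ell\ge2$. For functions that satisfy both axioms of Castiglioni et al. and treat the rivals symmetrically, these are the two sides of their phase transition.

**Classes of Networks.** Minors, planarity and treewidth refer to the underlying undirected graph. The *Hadwiger number* of a graph is the largest $h$ such that it contains $h$ disjoint, connected, pairwise adjacent vertex sets, called *branch sets*. A parameter is *polylogarithmic on a class* if it is at most $(\log n)^{O(1)}$ on the large $n$-vertex members of the class.

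Algorithms may be randomized, with success probability at least $1/2$. Quasi-polynomial time means $2^{(\log n)^{O(1)}}$. Because a class may be arbitrary, the lower bounds use a non-uniform hypothesis.

- **(H)** For some $\beta>0$ and all large $N$, deciding 3SAT on $N$-bit inputs requires circuits of size at least $2^{N^\beta}$.

## 3 General Results

**Theorem 1.** *Assume (H). Let $\mathcal G$ be a subgraph-closed class, and consider networks with sure links whose underlying graphs lie in $\mathcal G$.*

1. *Additive error $\varepsilon n$ is achievable in quasi-polynomial time for every fixed $\varepsilon>0$ if and only if the Hadwiger number is polylogarithmic on $\mathcal G$.*
2. *If $\phi$ is least-candidate manipulable and satisfies (A3), the same equivalence holds for $(1-\varepsilon)$-approximation.*
3. *If $\phi$ is rigid, some positive ratio, possibly depending on $n$, is achievable in quasi-polynomial time if and only if the treewidth is polylogarithmic on $\mathcal G$. In that case the exact optimum is achievable in quasi-polynomial time.*

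Necessity follows from Theorems 2 and 3. Sufficiency follows from Theorems 4 and 5 and Proposition 1, which do not use (H).

### 3.1 Inapproximability Results

Both reductions use one construction. Suppose that the underlying graph of a network $D$ is a minor of a member of $\mathcal G$. Replace each node of $D$ by a spanning tree of its branch set, with edges in both directions. Replace each edge of $D$ by one equally directed edge between the corresponding branch sets. We call the result an *expansion* of $D$. Its underlying graph lies in $\mathcal G$, and its branch sets reach one another exactly as the nodes of $D$ do.

**Theorem 2.** *Assume (H). There is $\eta>0$ with the following property. If the Hadwiger number is not polylogarithmic on a subgraph-closed class $\mathcal G$, then no quasi-polynomial algorithm achieves additive error $\eta n$, or ratio $1-\eta/2$, on $\mathcal G$.*

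*Proof.* For some constant $\eta_0>0$, it is NP-hard to distinguish bounded-degree $m$-vertex graphs that have a vertex cover of size $k$ from those whose covers all have size at least $k+\eta_0m$ [Papadimitriou and Yannakakis, 1991; Arora et al., 1998].

Given such a graph with $e$ edges, let $D$ be its *incidence network*, in which every vertex points to its incident edges. Put $B=k$, $a=k+e$ and $N'=m+e=O(m)$. In the first case, $B$ seeds can reach $a$ nodes. In the second case, we may replace every edge seed by an endpoint, and $k$ vertices leave at least $\eta_0m$ edges uncovered. Hence $B$ seeds reach at most $a-\eta N'$ nodes, for a constant $\eta\in(0,1)$.

Take a member of $\mathcal G$ with $n_0$ vertices and a clique minor of order $t$. By the pigeonhole principle, some $t'=\Omega(t/\log n_0)$ of its branch sets have sizes in a common interval $[s,(1+\eta/4)s]$. If $N'\le t'$, use them to expand $D$. The expansion has $n\le\frac54N's$ voters.

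Let every voter rank $c_1$ first and $c_0$ second. A campaign that reaches $r$ voters has $\Delta\le2r$, with equality if it sends only $(c_0,+)$. So $\mathrm{OPT}\ge2as$ in the first case. In the second,
$$\mathrm{OPT}\le 2(a-\eta N')(1+\eta/4)s\le 2as-\tfrac32\eta N's<2as-\eta n .$$
Additive error $\eta n$ distinguishes the two cases. So does ratio $1-\eta/2$, because $\mathrm{OPT}\le2n$.

Now hard-wire the branch sets. After amplifying the success probability, hard-wire the random bits too. A quasi-polynomial algorithm then gives circuits of size $2^{(\log n_0)^{O(1)}}$ for 3SAT on $N=(t')^{\Omega(1)}$ bits. For every constant $c$, there are arbitrarily large members of $\mathcal G$ with $t\ge(\log n_0)^c$. A large enough $c$ contradicts (H). ∎

**Remark 1.** The $s\times s\times2$ grid has a clique minor of order $s$: join row $i$ of the upper layer to column $i$ of the lower layer. So Theorem 2 applies to the subgraphs of these grids.

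The next proof adapts the balancing reduction of Castiglioni et al. [2019] to planar networks and their expansions.

**Theorem 3.** *Let $\phi$ be rigid. Deciding whether $\mathrm{OPT}>0$ is NP-hard on planar networks. Under (H), it is impossible in quasi-polynomial time on any subgraph-closed class whose treewidth is not polylogarithmic.*

*Proof.* We reduce from planar vertex cover [Garey et al., 1976], with $m$ vertices, $e$ edges and target $k\le m$. Put $x=e+k+1$, $d=m+e+2x$, $M=2(d+x)+10$ and $B=k+1$. Every voter ranks $c_0$ last. The network is the disjoint union of the following planar parts.

- The part $D$ consists of the incidence network and $2x$ isolated nodes. Its $d$ voters rank $c_2$ first and $c_1$ second.
- A directed cycle $Q$ has $x$ identical voters, who rank $c_1$ first and $c_2$ second.
- For each rival $c_i$, a directed cycle $Q_i$ has identical voters who rank $c_i$ first. The sizes are $|Q_1|=M-x$, $|Q_2|=M-2-d$, and $|Q_i|=M-1$ for $i\ge3$.

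Initially $c_1$ has $M$ votes, $c_2$ has $M-2$, and every other rival has $M-1$. By rigidity, $c_0$ gains no vote. So $\Delta>0$ exactly when every rival ends with $M-1$ votes. We claim that this is achievable if and only if there is a cover of size $k$.

**(If)** Send $(c_2,-)$ from the $k$ nodes of the cover, and $(c_1,-)$ from one node of $Q$. Then $x-1$ votes move from $c_2$ to $c_1$, and $x$ votes move the other way.

**(Only if)** Each cycle votes as a bloc. Each $Q_i$ has more than $M/2$ voters, so every rival receives exactly one of these blocs.

At most $e+k+1=x$ voters of $D$ are reached, so at least $x$ of them stay with $c_2$. Thus the only large bloc that $c_2$ can receive is $Q_2$. The recipients of $Q_i$ for $i\ge3$ receive nothing else. The recipient of $Q_1$ needs exactly $x-1$ further votes, so she cannot receive $Q$.

Hence $Q$ moves to $c_2$, which costs a message, and $x-1=e+k$ voters of $D$ leave $c_2$. These voters are reached from at most $k$ seeds. That is possible only if none of these seeds is an edge node and they cover every edge. This proves the claim.

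Next, expand this network. Keep one original voter in each branch set and make all other voters supporters. By (A2), the campaign in the first part loses no supporter. In general, a defecting supporter can only lower the margin, and the second part uses only reachability and the number of seeds. So $\mathrm{OPT}>0$ is still equivalent to the existence of the cover.

A graph of treewidth $t$ has a grid minor of side $t^{\Omega(1)}$ [Chekuri and Chuzhoy, 2016]. Every planar graph on $N'$ vertices is a minor of a grid of side $O(N')$ [Robertson et al., 1994]. The hard-wiring argument of Theorem 2 finishes the proof. ∎

### 3.2 Approximation Results

A *dipath* is a directed path, possibly a single vertex. Fix a set $F\subseteq V$ of *forbidden* nodes. These still vote and forward messages, but cannot be seeds.

**Definition 1.** A set $Y$ *guards* $A\subseteq V$ if $Y$ meets every dipath that starts outside $F$ and has exactly one of its two ends in $A$.

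A *layout of width $w$* is a rooted binary tree whose leaves are the voters, such that the set of leaves below each node is guarded by a union of at most $w$ dipaths.

If $Y$ guards several sets, it guards their union. Guarding is preserved when $Y$ or $F$ grows.

**Lemma 1.** *Given $F$ and a layout of width $w\ge1$, we can find in time $n^{O(w)}$, for every attainable vector of vote totals, a cheapest campaign that attains it with no seed in $F$. If the guards have at most $w$ vertices, the time is $2^{O(w)}n^{O(1)}$.*

*Proof.* For a set $I$ of seed–message pairs, let $I[X]$ map each $v\in X$ to the set of messages that she receives from $I$ in $G$. For a node $A$ of the layout, define
$$\mathrm{In}(A)=\{J[A]: J\text{ has its seeds outside }A\cup F\},$$
$$\mathrm{Out}(A)=\{I[V\setminus A]: I\text{ has its seeds in }A\setminus F\}.$$

Let $Y$ guard $A$. A voter in $A$ receives a message from such a $J$ exactly when she is reachable from a vertex of $Y$ that receives it. So $J[Y]$ determines $J[A]$. Likewise, $I[Y]$ determines $I[V\setminus A]$.

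On a dipath, the recipients of any one message form a suffix. Both families therefore have at most $(n+1)^{\mu w}$ members, and at most $2^{\mu w}$ if $|Y|\le w$. Each is generated under pointwise union by the patterns of single pairs, so it can be listed in time polynomial in its size and $n$.

For $p\in\mathrm{In}(A)$, $o\in\mathrm{Out}(A)$ and a vector of totals $t$, store a cheapest campaign $I$ with seeds in $A\setminus F$ such that:

- $I[V\setminus A]=o$;
- the voters of $A$ produce the totals $t$ when they receive $p\cup I[A]$.

At a leaf, try all choices of messages. Suppose that $A$ has children $A_1,A_2$. Enumerate $p$ and the indices $o_1,t_1,o_2,t_2$ of the children. Their incoming patterns must be
$$p_1=(p\cup o_2)|_{A_1}\in\mathrm{In}(A_1),\qquad p_2=(p\cup o_1)|_{A_2}\in\mathrm{In}(A_2).$$
Any two campaigns with these indices combine into one with $o=(o_1\cup o_2)|_{V\setminus A}$ and $t=t_1+t_2$. Every campaign on $A$ splits in this way, so keeping the cheapest combination is correct. There are $n^{O(1)}$ vectors of totals, and the table at the root gives the result. ∎

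**Lemma 2.** *Let $G$ have Hadwiger number at most $h$, and let $\xi\in(0,1)$. In randomized time polynomial in $n$ and $1/\xi$, we can construct a set $F$ and a layout of width $O(h^2\xi^{-1}\log^2(2n/\xi))$ such that $\Pr[v\in F]\le\xi$ for every voter $v$.*

*Proof.* Set
$$\delta=\frac{\xi}{4(1+\log_2n)},\qquad L=\left\lceil\frac{\ln(2n/\xi)}{\delta}\right\rceil .$$

Let $R$ induce a weakly connected subgraph. Call two vertices of $R$ *linked* if they have a common descendant in $G[R]$, where each vertex counts as its own descendant. Let $d_R$ be the distance in the graph of linked pairs. It is finite, since the ends of every edge are linked. Two vertices at distance $j\ge1$ lie in a connected union of at most $2j$ dipaths of $G[R]$.

We recursively process *regions* $R$. Each comes with a family $\mathcal K$ of vertex sets outside $R$, and satisfies three invariants.

1. The members of $\mathcal K$ are disjoint, connected, pairwise adjacent and adjacent to $R$. Each is a union of at most $4Lh$ dipaths.
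2. Every edge entering $R$ starts in $\bigcup\mathcal K$.
3. If an edge $(u,v)$ leaves $R$ and $v\notin\bigcup\mathcal K$, then every vertex that reaches $u$ in $G[R]$ is already forbidden.

By invariant 1, $\mathcal K\cup\{R\}$ is a model of a clique minor, so $|\mathcal K|\le h-1$. We start from the weak components of $G$, with $\mathcal K=F=\emptyset$. There are two kinds of step.

*Joining step: the diameter of $d_R$ is at most $2L$.* Choose $x\in R$. For each member of $\mathcal K$, choose a neighbor in $R$ and connect it to $x$ by at most $4L$ dipaths of $G[R]$. Let $K$ consist of $x$ and these dipaths. It is connected and adjacent to every member of $\mathcal K$.

Recurse on each weak component $R'$ of $R\setminus K$, keeping the members of $\mathcal K\cup\{K\}$ that are adjacent to $R'$. Every edge between $R'$ and $R\setminus R'$ has an end in $K$, and a discarded member has no edge to or from $R'$. So the invariants persist.

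*Cutting step: the diameter exceeds $2L$.* There are two disjoint balls of radius $L$. Choose a center $x$ whose ball of radius $L$ has at most $|R|/2$ vertices. Draw $r\ge1$ with $\Pr[r=j]=\delta(1-\delta)^{j-1}$. If $r>L$, *abort* the construction and return $F=V$ with any binary tree, which is then a layout of width zero. Otherwise put
$$X=\{v\in R:d_R(x,v)\le r\},\qquad Z=\{\text{descendants of }X\text{ in }G[R]\}\setminus X .$$
Forbid every vertex that reaches $Z$ in $G[R]$, including the vertices of $Z$. Recurse on the weak components of $R\setminus Z$, each keeping the members of $\mathcal K$ adjacent to it.

An ancestor of $v$ is linked to $v$ and to everything that is linked to $v$. Since $r\ge1$, the set $X$ is therefore closed under taking ancestors in $G[R]$. This has three consequences:

- No edge goes from $Z$ to $R\setminus Z$.
- No edge joins $X$ and $R\setminus(X\cup Z)$.
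- $Z$ is nonempty, because $R$ is connected and $X\ne R$.

The first consequence preserves invariant 2. Any new leaving edge ends in $Z$, and all ancestors of $Z$ in $G[R]$ were forbidden, so invariant 3 persists. Invariant 1 is inherited.

*The layout.* The set $\bigcup\mathcal K$ guards $R$. For a dipath that enters $R$, use invariant 2. For a dipath that starts in $R\setminus F$ and leaves $R$, apply invariant 3 to its first leaving edge.

Each step partitions $R$ into its child regions and the singletons of $K$ or $Z$. In a joining step, $K\cup\bigcup\mathcal K$ guards all these parts. In a cutting step, $\bigcup\mathcal K$ guards the child regions. It also guards each $\{z\}$ with $z\in Z$. Indeed, $z$ is forbidden, and a dipath to $z$ from outside $F$ cannot lie entirely in $R$, so it uses an edge entering $R$.

In both cases, one union of at most $4Lh^2$ dipaths guards every union of parts. Combine the parts by an arbitrary binary tree. Do the same for the weak components of $G$, which the empty set guards. This gives the claimed width.

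*The probability of being forbidden.* Every step removes at least one vertex from further processing, so there are at most $n$ steps. The probability of aborting is thus at most $n(1-\delta)^L\le\xi/2$.

A vertex forbidden in a cutting step shares a descendant with a vertex of $X$, and is linked or equal to a vertex outside $X$. Its distance from $x$ is therefore $r$ or $r+1$.

Fix $v$, and consider a cutting step with $v\in R$ and $d_R(x,v)=j$. Say that the draw *touches* $v$ if $r\ge j-1$, and *grazes* $v$ if $r\in\{j-1,j\}$. Unless we abort, only a grazed vertex is forbidden. The geometric distribution is memoryless, so, given the past,
$$\Pr[v\text{ is grazed}]\le2\delta\,\Pr[v\text{ is touched}].$$

If $v$ is touched but not grazed, then either we abort or its next region lies in $X$, which has at most $|R|/2$ vertices. So $v$ is touched at most $1+\log_2n$ times up to and including its first grazing. Summing the displayed inequality over the steps up to that time shows that $v$ is ever grazed with probability at most $2\delta(1+\log_2n)=\xi/2$. ∎

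**Theorem 4.** *On networks with sure links and Hadwiger number at most $h$, a feasible campaign with $\Delta\ge\mathrm{OPT}-\varepsilon n$ can be found in randomized time $n^{O(h^2\varepsilon^{-1}\log^2(2n/\varepsilon))}$.*

*Proof.* Apply Lemma 2 with $\xi=\varepsilon/(4\mu)$, and return the best feasible campaign found by Lemma 1.

Fix an optimal campaign. For each voter and each message that she receives, choose one seed that delivers it. Call that seed–message pair a *witness*. Delete all seeds in $F$. The campaign stays feasible, and a voter's vote changes only if one of her at most $\mu$ witnesses is deleted. By Markov's inequality, with probability at least $1/2$ at most $2\mu\xi n$ votes change. The margin then falls by at most $\varepsilon n$. ∎

A multiplicative guarantee needs more care. A deleted seed may have shielded a huge number of supporters from another seed's message. We repair this using a Voronoi argument familiar from analyses of local search [Cohen-Addad et al., 2016].

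**Lemma 3.** *For every $S\subseteq V$, there is a minor $\Gamma$ of $G$ with vertex set $S$ such that, for every voter $v$, the set $S(v)$ of members of $S$ that reach $v$ is empty or connected in $\Gamma$.*

*Proof.* Assign every vertex reachable from $S$ to the member of $S$ with the shortest dipath to it, breaking ties by a fixed order. If $v$ is assigned to $s$, then so is every vertex on a shortest dipath from $s$ to $v$. The cells are thus connected, and contracting them gives $\Gamma$.

The vertices that are reachable from $S$ and reach $v$ form a weakly connected set. This set contains $S(v)$, and all its vertices are assigned to members of $S(v)$. Its image in $\Gamma$ is therefore $S(v)$, and is connected. ∎

**Theorem 5.** *Let $\phi$ be least-candidate manipulable and satisfy (A3). On networks with sure links, given an upper bound $h$ on the Hadwiger number, a $(1-\varepsilon)$-approximation can be found in randomized time $n^{\mathrm{poly}(h,\log n,1/\varepsilon)}$.*

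*Proof.* Every minor of $G$ has at most $\kappa$ edges per vertex, where $1\le\kappa=O(h^2)$ [Kostochka, 1984]. Let $\gamma=\Theta(\varepsilon)$ be small enough, with $1/(4\gamma)$ an integer. If $B<\mu/\gamma^2$, enumerate all campaigns. Otherwise apply Lemmas 2 and 1 with $\xi=\gamma^2/(8\kappa)$. It suffices to show that, with probability at least $1/2$, some feasible campaign with no seed in $F$ has value at least $(1-\varepsilon)\mathrm{OPT}$.

Let $\sigma$ be the largest number of non-supporters reachable from at most $B$ seeds. Choose $\lfloor B/(\ell+1)\rfloor$ of these seeds at random, or all of them if there are fewer, and let each send the converting set of messages. Every converted voter raises the margin by at least one, and no supporter is lost. Hence
$$\mathrm{OPT}\ge\frac{\sigma}{2(\ell+1)}.\tag{1}$$

By (A2), raising the status of $c_0$ either preserves a vote or turns it into a vote for $c_0$. So some optimal campaign $I_0$ never sends $(c_0,-)$.

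Call a supporter *loyal* if she votes for $c_0$ under $I_0$. At most $2\sigma$ supporters are not loyal. Indeed, the lead over the initially strongest rival does not decrease, each defector lowers it by at least one, and non-supporters raise it by at most $2\sigma$. Call the defectors and the non-supporters reached by $I_0$ *sensitive*. There are at most $3\sigma$ sensitive voters.

*Step 1: free part of the budget.* We construct a campaign $I_1$ of cost at most $(1-\gamma^2)B$ that keeps all loyal voters, using randomness independent of $F$. Call a positive message about a rival *risky*.

Suppose that $I_0$ sends at least $\gamma B$ risky messages. Delete $\lceil\gamma^2B\rceil$ of them uniformly at random. Each is deleted with probability at most $2\gamma$, and loyal voters stay with $c_0$ by (A2).

Otherwise, add $(c_0,+)$ to every seed that sends a risky message. The cost is at most $(1+\gamma)B$. Every subset of these seeds now keeps all supporters: each supporter receives either $(c_0,+)$ or only negative messages about rivals, so (A3) or (A2) applies. If the cost exceeds $(1-\gamma^2)B$, greedily form $1/(4\gamma)$ disjoint groups of seeds, each of cost between $2\gamma B$ and $3\gamma B$. This is possible because one seed costs at most $\gamma B$. Delete one group uniformly at random.

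*Step 2: avoid $F$.* Let $S$ be the seed set of $I_1$, and let $\Gamma$ be given by Lemma 3. Delete the seeds in $F$. Add $(c_0,+)$ to each surviving seed that has a deleted neighbor in $\Gamma$. Call the result $I_2$.

The expected number of added messages is at most $2\xi|E(\Gamma)|\le\gamma^2B/4$. So $I_2$ is feasible with probability at least $3/4$.

Every loyal voter $v$ votes for $c_0$ under $I_2$:

- If all of $S(v)$ survives, she receives her messages from $I_1$ and possibly $(c_0,+)$.
- If none of $S(v)$ survives, she receives nothing.
- Otherwise, since $S(v)$ is connected, it contains a surviving seed with a deleted neighbor. She receives $(c_0,+)$, and (A3) applies.

*The loss.* Over both steps, each seed–message pair of $I_0$ is deleted with probability at most $4\gamma+\xi\le5\gamma$. Choose witnesses for $I_0$ as in Theorem 4. A sensitive voter who loses no witness votes as before or for $c_0$. With probability at least $3/4$, at most $60\mu\gamma\sigma$ sensitive voters lose a witness. Non-supporters who were not reached by $I_0$ remain unreached.

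Thus, with probability at least $1/2$, the campaign $I_2$ is feasible and $\Delta(I_2)\ge\mathrm{OPT}-120\mu\gamma\sigma$. By (1), a small enough $\gamma=\Theta(\varepsilon)$ gives the claim. ∎

### 3.3 Special Cases

**Proposition 1.** *On networks with sure links and treewidth $t$, an optimal campaign can be found in time $2^{O(t)}n^{O(1)}$.*

*Proof.* A tree decomposition of width at most $2t+1$ can be computed within this time [Korhonen, 2021]. Root it, and assign each vertex to the highest bag that contains it.

Partition the vertices assigned within the subtree of a bag into the sets assigned within its child subtrees and the singletons assigned to the bag itself. The bag contains these singletons and all outside neighbors of the child sets. So it guards every part, with $F=\emptyset$. Combine the parts by binary trees and apply Lemma 1. ∎

This completes the proof of Theorem 1. For planar networks, the shifting method of Baker [1994] and the layers of Thorup [2004] remove the logarithms.

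**Proposition 2.** *On planar networks with sure links, additive error $\varepsilon n$ is achievable in time $n^{O(1/\varepsilon)}$. If $\phi$ is least-candidate manipulable and satisfies (A3), ratio $1-\varepsilon$ is achievable in time $n^{O(1/\varepsilon^2)}$.*

*Proof.* We prove Lemma 2 with width $O(1/\xi)$. The proofs of Theorems 4 and 5, with $\kappa=3$, then apply.

In each weak component $R$, fix $x$ and let $X_j$ be its ball of radius $j$ under $d_R$. Put $k=\lceil2/\xi\rceil$ and draw $r_0$ uniformly from $\{1,\dots,k\}$. For every $r\in\{r_0,r_0+k,\dots\}$, forbid the vertices at distance $r$ or $r+1$ from $x$. Each vertex is forbidden with probability at most $2/k\le\xi$.

Call $X_{r_0}$ and the sets $X_{r+k}\setminus X_r$ *windows*. The vertices of a dipath are pairwise linked, so their distances from $x$ take at most two consecutive values. A dipath that starts outside $F$ therefore stays in one window.

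We obtain $X_{j+1}$ from $X_j$ by adding all descendants of $X_j$, and then all their ancestors. Grow a spanning tree in this order, alternately by an out-forest and an in-forest. Each $X_j$ is connected. The tree path to $X_r$ from a vertex of $X_{r+k}$ consists of at most $2k$ dipaths. In $G[X_{r+k}]$, contract $X_r$ to a root; for the first window, use $x$ as the root.

A planar graph with a rooted spanning tree has a polynomial-time computable tree decomposition in which every bag is a union of at most three root paths [Eppstein, 1999]. Removing the contracted root gives a tree decomposition of the window whose bags are covered by at most $6k$ dipaths. Convert it into a layout as in Proposition 1. Finally, combine the windows, which the empty set guards. ∎

## 4 Extensions

### 4.1 Other Objective Functions

The table in Lemma 1 can record how many voters end with each ranking, since the number of rankings is constant. The proof of Theorem 4 changes only a small fraction of the final rankings. This gives the following.

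**Corollary 1.** *Assume sure links, and fix any anonymous voting rule computable in polynomial time. Suppose that some feasible campaign makes $c_0$ win even after any $\varepsilon n$ final ballots are altered. Then a feasible winning campaign can be found within the time of Theorem 4, and in time $n^{O(1/\varepsilon)}$ on planar networks. The same holds for making $c_0$ lose.*

### 4.2 Seeds with Different Costs

Theorem 4, Proposition 1, the additive part of Proposition 2 and Corollary 1 hold for arbitrary nonnegative costs of seed–message pairs. Lemma 1 stores cheapest campaigns, and these proofs modify a campaign only by deleting seeds.

### 4.3 Uncertain Links

Now let each edge be live independently with a given rational probability. Messages travel along live edges, and $\mathrm{OPT}$ denotes the largest value of $\mathbb E[\Delta]$. Our lower bounds still apply, since sure links are a special case. Our algorithms cover fewer networks.

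**Theorem 6.** *Fix $\varepsilon$, $t$ and $d$. With arbitrary edge probabilities, additive error $\varepsilon n$ is achievable in polynomial time on networks of treewidth at most $t$. It is also achievable on planar networks if messages travel along at most $d$ live edges.*

*Proof.* Poll $q$ voters uniformly with replacement, and let $\widehat m$ be the margin in the poll divided by $q$. For every outcome of the cascade, $\mathbb E|\widehat m-\mathsf{MoV}/n|\le(\ell+1)/\sqrt q$. For a large constant $q$, it thus suffices to maximize $\mathbb E[1+\widehat m]\in[0,2]$ within a factor $1-\varepsilon/4$.

Add one source vertex for each message, so that seeding means adding a sure edge from a source. Keep the sources in every bag of a tree decomposition. Process the decomposition by $T=n^{O(1)}$ standard operations: introduce a vertex, introduce an edge, forget a voter, or join two parts. Each edge is introduced once. A voter's messages are chosen when she is forgotten.

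Give each partial campaign a *signature*. It has one entry for each choice of:

- a set $J$ of poll positions;
- initial rankings for these positions;
- a reachability relation among these positions and the bag.

The entry sums, over all placements of $J$ on forgotten voters with those rankings, the probability that the edges processed so far produce that relation.

There are constantly many entries. Each operation is linear or bilinear in the signatures, with nonnegative coefficients. For a join, this holds because the two parts have independent edges and paths change sides only in the bag. The objective is a nonnegative linear function of the final signature.

Nonzero entries have logarithms bounded in absolute value by a polynomial in the input length. After each operation, group the signatures by their zero entries and by rounding the other entries to powers of $\lambda=1+\varepsilon/(4T)$. Keep a cheapest campaign in each of the polynomially many groups. By induction, every campaign has a retained counterpart that costs no more and whose signature is entrywise at least $\lambda^{-T}\ge1-\varepsilon/4$ times its own. This proves the first claim.

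With a deadline, record distances capped at $d+1$ instead of reachability. In a planar network, take breadth-first layers of the underlying graph and delete the edges across every $k$-th boundary between layers. The remaining graph has treewidth $O(k)$ [Baker, 1994; Eppstein, 1999]. Forbid seeds in the $d$ layers on either side of these boundaries, so that no message from an allowed seed can use a deleted edge. By the witness argument of Theorem 4, one of the $k$ shifts loses at most $4\mu dn/k$ in expected margin. Try all shifts, take $k$ large, and rescale $\varepsilon$. ∎

## 5 Conclusions and Future Work

With sure links and a fixed number of candidates, two graph parameters describe when elections can be manipulated in quasi-polynomial time, assuming (H). Clique minors determine whether the margin can be optimized up to a small fraction of the electorate. When voters are rigid, treewidth determines whether any multiplicative guarantee is possible.

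Two questions remain. We do not know whether the polynomial running time for planar networks extends to every class that excludes a fixed minor. We also have no full classification for uncertain links. There, the recipients of a message along a dipath need not form a suffix, so Lemma 1 does not apply. The first open case is that of planar networks without a deadline.
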